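\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\geai}{\succeq_{\mathrm{ai}}}
\DeclareMathOperator{\scf}{sc}
\DeclareMathOperator{\AV}{AV}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\prm}{Pr}

\allowdisplaybreaks
\title{\bf The Noise-Robust Multiwinner Rules\\between Approval Voting and the Modal Committee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An approval-based multiwinner rule is robust against a distance metric if it recovers a ground truth committee from sufficiently many votes, whenever the probability of a vote decreases with its distance from the truth. Caragiannis, Kaklamanis, Karanikolas, and Krimpas proved that the modal committee rule (MC) is the only counting rule that is robust against all metrics. They asked which rules lie between MC and multiwinner approval voting (AV). We strengthen their theorem and answer their question. With five or more alternatives, a single alternative-independent metric already singles out MC. The counting rules that are at least as robust as AV are exactly those whose scores are non-zero, non-negative combinations of the AV and MC scores. They form a chain with exponentially many levels, which we count asymptotically. For $m\geq 5$ alternatives and committee sizes from $2$ to $m-2$, the same characterization holds when only alternative-independent metrics are considered. We also show that AV is in general incomparable with three other well-known rules, and that only MC is as robust as both AV and any one of them.
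\end{abstract}

\section{Introduction}\label{sec:intro}
When a vote concerns a question that has a correct answer, a voting rule can be judged as a statistical {\em estimator} of that answer~\citep{Y88,CS05}. The way in which voters err is rarely known. It is therefore desirable that a rule converges to the {\em ground truth} under every noise model in a large class. \citet{CPS16} proposed to describe such classes by distance metrics: a rule is {\em monotone robust} against a metric if it converges whenever votes that are closer to the truth are more likely.

\citet{CKKK22} brought this approach to approval votes and committees. They study the {\em ABCC rules} of \citet{LS18}, in which the score that a vote gives to a committee depends on the size of the vote and on the size of their intersection. Their central theorem says that the modal committee rule (MC), which elects the committee that is cast most often as a vote, is the only ABCC rule that is robust against all metrics. They also determine the metrics against which multiwinner approval voting (AV) is robust; these are called majority-concentric.

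The hypothesis of the uniqueness theorem is very strong. Its proof defeats each competitor of MC with a metric that is built for that competitor and that treats some alternatives differently from others. In contrast, the standard metrics on sets are {\em alternative-independent}. \citet{CKKK22} show that, with four alternatives and two seats, uniqueness fails for such metrics. Their main open problem is whether any ABCC rules lie between AV and MC. They further ask for a characterization of these rules with respect to alternative-independent metrics, for a general number $m$ of alternatives and committee size $k$.

We determine what remains of the uniqueness theorem under much weaker hypotheses. In Section~\ref{sec:mc}, we show that its full conclusion follows from robustness against {\em one} alternative-independent metric, for all $(m,k)\neq(4,2)$. Thus, the known exception is the only one. In Section~\ref{sec:av}, we require robustness against majority-concentric metrics only. The rules that qualify are exactly the {\em mixtures} of AV and MC, that is, the rules whose scores are non-zero, non-negative combinations of the two scores. They form a chain with $(1-o(1))\,2^{m-2r-1}r\binom{2r}{r}$ robustness levels as $m$ grows, where $r=\min\{k,m-k\}$. This settles the first problem for all $m$ and $k$.

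Our main result (Theorem~\ref{thm:main} in Section~\ref{sec:ai}) weakens the hypothesis in both ways at once. For $m\geq5$ and $2\leq k\leq m-2$, an ABCC rule is robust against all metrics that are {\em both} alternative-independent and majority-concentric if and only if it is a mixture of AV and MC. We also classify the rules for $(m,k)=(4,2)$. This settles the second problem, except when a single alternative is elected or rejected.

In Section~\ref{sec:other}, we prove an analogous characterization, over general metrics, for Thiele rules with positive integer weights. We also show that MC is the only ABCC rule that is as robust as both AV and any one of three other well-known rules. Section~\ref{sec:open} discusses the cases that remain.

\subsection{Further related work}
The model for uniqueness theorems of this kind is the characterization of the modal ranking rule by \citet{CPS14}, where both the votes and the truth are rankings. Majority-concentric metrics also originate in that setting~\citep{CPS16}. Later work on approval votes as noisy estimates includes that of \citet{ALY22a,ALY22b}, who derive maximum likelihood rules for parametric noise models. \citet{FGK26} use the term robustness for a different notion, the sensitivity of the outcome to small changes in the votes. We are not aware of earlier progress on the two problems above beyond the examples with three and four alternatives in \citep{CKKK22}.

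Some of our tools are borrowed. Lemma~\ref{lem:balls} applies to all ABCC rules the summation by parts that \citet{CKKK22} use for AV, following \citet{CPS16}. Metrics with values $1$ and $2$ appear in the uniqueness proof of \citet{CKKK22}. The profiles of disjoint votes in Theorem~\ref{thm:av} recall the disjoint equality axiom for AV~\citep{F78,LS18}. The operators in Section~\ref{sec:ai} are the Laplacian of the Johnson graph~\citep[see][]{D73} and, up to scaling, the generator of the Bernoulli-Laplace chain~\citep[see][]{DS87}; we derive all the properties that we need.

\section{Preliminaries}\label{sec:prelim}
We work in the framework of \citet{CKKK22}. Let $A$ be a set of $m\geq3$ alternatives, let $1\leq k\leq m-1$, and put $r=\min\{k,m-k\}$. A {\em vote} is any subset of $A$ and a {\em committee} is a subset of size $k$.

\subsection{Counting rules}
A {\em counting function} is a real function $f$ on the pairs $(|U\cap S|,|S|)$ that arise from a committee $U$ and a vote $S$. We write $\scf_f(U,S)=f(|U\cap S|,|S|)$. The {\em winners} of a profile of votes are the committees of maximum total score. An {\em ABCC rule} is given by a counting function that is non-negative and non-decreasing in its first argument.

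A {\em Thiele rule} has $f(x,y)=w_1+\dots+w_x$ for non-negative weights $w_1,\dots,w_k$. Examples are AV ($w_i=1$), proportional approval voting (PAV, $w_i=1/i$), and approval Chamberlin-Courant (CC, $w_1=1$ and all other weights zero). Satisfaction approval voting (SAV) has $f(x,y)=x/y$ for $y>0$ and $f(0,0)=0$. The function $f_{\MC}$ of MC equals $1$ at $(k,k)$ and $0$ elsewhere.

We write $f\equiv g$ if $f(x,y)-g(x,y)$ depends on $y$ only; such functions have the same winners in every profile. We say that $f$ {\em is} MC if $f\equiv\beta f_{\MC}$ for some $\beta>0$. More generally, $f$ is a {\em mixture} of rules $g_1,\dots,g_t$ if $f\equiv\sum_i\alpha_ig_i$ with non-negative coefficients that are not all zero.

A {\em family} $\cF\subseteq2^A$ is viewed as the profile that contains each of its sets once. The {\em margin} of committee $U$ over committee $V$ on $\cF$ is
\begin{align*}
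D_f(U,V;\cF)=\sum_{S\in\cF}\left(\scf_f(U,S)-\scf_f(V,S)\right).
\end{align*}
{\em Layer} $y$ is the family of all sets of size $y$. By symmetry, all margins on a layer are zero, and so are all margins on $2^A$.

\subsection{Metrics and noise models}
Let $d$ be a metric on $2^A$. A {\em ball} around a committee $U$ is a family $\{S:d(U,S)\leq\rho\}$ with $\rho\geq0$. The metric is {\em alternative-independent} if $d(X,Y)$ depends only on $|X|$, $|Y|$, $|X\setminus Y|$, and $|Y\setminus X|$ or, equivalently, if it is invariant under the permutations of $A$. It is {\em majority-concentric} if, in every ball around every committee $U$, each alternative of $U$ appears at least as often as each alternative outside $U$.

We often define a metric by declaring some unordered pairs of distinct sets to be {\em close}. Close pairs have distance $1$ and all other pairs of distinct sets have distance $2$. The triangle inequality then holds automatically.

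A {\em noise model} $\mathcal{M}$ specifies a distribution $\prm_{\mathcal{M}}[\,\cdot\,|U]$ over votes for each committee $U$. It is {\em $d$-monotonic} if $\prm_{\mathcal{M}}[S|U]>\prm_{\mathcal{M}}[T|U]$ holds exactly when $d(U,S)<d(U,T)$.

\subsection{Comparing rules by their robustness}
\begin{definition}[robustness]
An ABCC rule is {\em (monotone) robust} against $d$ if, for every $d$-monotonic noise model $\mathcal{M}$ and every committee $U$, the probability that $U$ is the unique winner of $n$ independent votes from $\prm_{\mathcal{M}}[\,\cdot\,|U]$ tends to $1$ as $n\to\infty$.
\end{definition}

\begin{definition}[robustness order]
For ABCC rules $f$ and $g$, we write $f\succeq g$ if $f$ is robust against every metric against which $g$ is robust. We write $f\geai g$ if this holds for alternative-independent metrics. Rules with $f\succeq g$ and $g\succeq f$ are on the same {\em level}.
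\end{definition}

Replacing all sets by their complements turns rules and metrics for committee size $k$ into rules and metrics for committee size $m-k$. Since $|(A\setminus U)\cap(A\setminus S)|=m-k-|S|+|U\cap S|$, this {\em complementation} maps ABCC rules to ABCC rules, AV to AV (up to $\equiv$), and MC to MC. It preserves robustness and alternative-independence.

\section{One Alternative-Independent Metric Singles Out MC}\label{sec:mc}
Our first lemma reduces robustness to a finite condition. It is used in all subsequent sections.

\begin{lemma}\label{lem:balls}
An ABCC rule $f$ is robust against $d$ if and only if, for all distinct committees $U$ and $V$, the margin $D_f(U,V;\cB)$ is non-negative for every ball $\cB$ around $U$ and positive for at least one of them.
\end{lemma}

\begin{proof}
Let $\{U\}=\cB_0\subsetneq\dots\subsetneq\cB_s=2^A$ be the balls around $U$. The distributions that a $d$-monotonic model can assign to $U$ are exactly those of the form $\sum_t\theta_t\mathbf{1}_{\cB_t}$ with $\theta_0,\dots,\theta_{s-1}>0$ and $\theta_s\geq0$. For a vote $S$ with this distribution,
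\begin{align*}
\E[\scf_f(U,S)-\scf_f(V,S)]=\sum_{t=0}^{s-1}\theta_t\,D_f(U,V;\cB_t).
\end{align*}
If the condition holds, all these expectations are positive, and the law of large numbers gives robustness. If it fails for $U$ and $V$, then either all margins are zero or one of them is negative. In both cases, some choice of the $\theta_t$ makes the expectation non-positive. The probability that $U$ has a higher score than $V$ then has limit at most $1/2$, by the central limit theorem (or trivially, if the variance is zero).
\end{proof}

If $f(k,k)>f(k-1,k)$, the ball $\{U\}$ provides the positive margin. Such a rule is therefore robust exactly when every committee wins all balls around it. This recovers two results of \citet{CKKK22}: MC is robust against every metric, and AV is robust precisely against the majority-concentric ones. The lemma also shows that a mixture of rules that are robust against $d$ is robust against $d$.

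We will twice need the following observation, which explains why $(4,2)$ is special.

\begin{lemma}\label{lem:far}
Let $2\leq k\leq m/2$ and $(m,k)\neq(4,2)$. For every committee $U$, there are disjoint committees $S$ and $V$ with $|U\setminus S|=1$ and $|U\setminus V|\geq2$.
\end{lemma}

\begin{proof}
Take any committee $S$ with $|U\setminus S|=1$. If $k\geq3$, any committee $V$ disjoint from $S$ works, because $|U\cap V|\leq1$. If $k=2$, then $m\geq5$, and we choose $V$ outside $U\cup S$.
\end{proof}

We now define an alternative-independent metric $d^*$. For distinct sets $X$ and $Y$, let $d^*(X,Y)=2$ if one contains the other, or if $r\geq2$ and $|X\setminus Y|=|Y\setminus X|=1$. Otherwise, let $d^*(X,Y)=1$.

\begin{theorem}\label{thm:mc}
If $(m,k)\neq(4,2)$, then MC is the only ABCC rule that is robust against $d^*$.
\end{theorem}

\begin{proof}
Complementation preserves $d^*$, so we may assume $k\leq m/2$. Let $f$ be robust against $d^*$. Fix a committee $U$ and let $\cC=\{S:d^*(U,S)=2\}$. Since $2^A\setminus\cC$ is a ball, Lemma~\ref{lem:balls} gives $D_f(U,V;\cC)\leq0$ for every committee $V$.

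Suppose that $|U\setminus V|\geq\min\{2,k\}$. Then $|U\cap S|\geq|V\cap S|$ for every $S\in\cC$. This is clear for subsets and supersets of $U$. Any other $S\in\cC$ is a committee different from $V$ with $|U\cap S|=k-1$. So all terms of $D_f(U,V;\cC)$ are non-negative, and hence
\begin{align}\label{eq:flat}
f(|U\cap S|,|S|)=f(|V\cap S|,|S|)\qquad\text{for all }S\in\cC.
\end{align}

Let $y\neq k$ and take $V$ disjoint from $U$. If $y<k$, let $S$ be a subset of $U$ of size $y$. If $y>k$, let $S$ be a superset of $U$ of size $y$ with $|V\cap S|=\max\{0,y+k-m\}$. In both cases, (\ref{eq:flat}) equates the values of $f(\cdot,y)$ at the largest and the smallest possible argument, so $f(\cdot,y)$ is constant. If $k\geq2$, the committees of Lemma~\ref{lem:far} give $f(k-1,k)=f(0,k)$; for $k=1$ this equality is trivial. Thus $f\equiv\beta f_{\MC}$, and $\beta>0$ because some margin is positive.
\end{proof}

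\section{A Characterization of the Rules between AV and MC}\label{sec:av}
We turn to the rules $f$ with $f\succeq\AV$ or $f\geai\AV$. The information that we use about them comes from families on which AV cannot distinguish between committees.

\begin{definition}[regular and symmetric families]
A family is {\em regular} if all alternatives appear in the same number of its sets. It is {\em $U$-symmetric} if membership of a set $S$ depends only on $(|U\cap S|,|S|)$.
\end{definition}

For a committee $U$ and a family $\cB$ that contains it, let $d_{U,\cB}$ be the metric whose close pairs are $\{U,S\}$ for $S\in\cB\setminus\{U\}$.

\begin{lemma}\label{lem:regular}
Let $U$ be a committee and let $\cC$ be a regular family with $U\notin\cC$. Assume that $f\succeq\AV$, or that $f\geai\AV$ and $\cC$ is $U$-symmetric. Then, for every committee $V$,
\begin{enumerate}
\item[a.] $D_f(U,V;\cC)\leq0$, and
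\item[b.] $D_f(U,V;\cC)=0$ if $\cC$ contains no committee.
\end{enumerate}
\end{lemma}

\begin{proof}
The family $\cB=2^A\setminus\cC$ is regular and contains $U$. Under $d_{U,\cB}$, the balls around $U$ are $\{U\}$, $\cB$, and $2^A$. The balls around any other committee $X$ are among $\{X\}$, $\{X,U\}$, and $2^A$. So this metric is majority-concentric.

If $\cC$ is $U$-symmetric, we can instead take as close the pairs $\{\pi(U),\pi(S)\}$, for all $S\in\cB\setminus\{U\}$ and all permutations $\pi$ of $A$. This metric is alternative-independent. Its ball of radius $1$ around $U$ is still $\cB$: if one set of such a pair is $U$, the other has size $|S|$ and meets $U$ in $|U\cap S|$ alternatives. By symmetry, this metric is majority-concentric too.

Under either assumption, Lemma~\ref{lem:balls} gives $D_f(U,V;\cB)\geq0$, which is part (a). For part (b), apply part (a) also to the family of the non-committees outside $\cC$. It is regular, it is $U$-symmetric if $\cC$ is, and its margin is $-D_f(U,V;\cC)$.
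\end{proof}

For general metrics, the characterization follows quickly.

\begin{theorem}\label{thm:av}
An ABCC rule $f$ satisfies $f\succeq\AV$ if and only if it is a mixture of AV and MC.
\end{theorem}

\begin{proof}
The ``if'' part follows from the remarks after Lemma~\ref{lem:balls}. For the converse, we may assume $k\geq2$ by complementation. Let $\alpha=f(1,1)-f(0,1)\geq0$ and $g=f-\alpha f_{\AV}$. Under $g$, a singleton vote gives the same score to all committees.

For a non-empty set $S$, consider the regular family $\cC=\{S\}\cup\{\{a\}:a\notin S\}$. For all committees $U\neq S$ and $V$, Lemma~\ref{lem:regular}a yields
\begin{align*}
\scf_g(U,S)-\scf_g(V,S)=D_g(U,V;\cC)=D_f(U,V;\cC)\leq0.
\end{align*}
So all committees other than $S$ get the same $g$-score from $S$. If $S$ is a committee, it gets at least that score. Hence $g\equiv\beta f_{\MC}$ with $\beta\geq0$. Finally, $\alpha$ and $\beta$ are not both zero, since $f$ is robust against the metric without close pairs.
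\end{proof}

It remains to compare the mixtures with each other. Let $f_\beta=f_{\AV}+\beta f_{\MC}$ for $0\leq\beta<\infty$ and let $f_\infty=f_{\MC}$. Up to scaling and $\equiv$, these are all the mixtures.

\begin{definition}[deficit]
Consider all triples $(U,V,\cB)$ of two committees, possibly equal, and a ball of the metric $d$ around $U$. The {\em deficit} of $d$ is $\infty$ if some triple has $V\in\cB$ and $D_{\AV}(V,U;\cB)>0$. Otherwise, it is the maximum of $D_{\AV}(V,U;\cB)$ over all triples.
\end{definition}

\begin{theorem}\label{thm:chain}
The rule $f_\beta$ is robust against $d$ if and only if the deficit of $d$ is at most $\beta$. Hence, the levels from AV to MC form a chain. Their number $N$ satisfies
\begin{align*}
\max\left\{2^{m-3}+1,\ \left(1-\frac{4}{\sqrt m}\right)\Lambda\right\}\leq N\leq\Lambda,
\qquad\text{where }\Lambda=2^{m-2r-1}\,r\binom{2r}{r}.
\end{align*}
In particular, some ABCC rule lies strictly between AV and MC if and only if $m\geq4$.
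\end{theorem}

\begin{proof}
Let $\beta$ be finite and let $\cB$ be a ball around $U$. The $f_\beta$-margin of $U$ over $V$ on $\cB$ equals the AV margin if $V\in\cB$, and exceeds it by $\beta$ otherwise. With Lemma~\ref{lem:balls}, this proves the first claim. The metric without close pairs has deficit $0$. So, by Theorem~\ref{thm:av}, $N$ is the number of values that the deficit takes.

The value $\infty$ is taken. Indeed, let $V=(U\setminus\{a\})\cup\{b\}$ with $a\in U$ and $b\notin U$, and let $S\neq V$ contain $b$ but not $a$. Then $d_{U,\{U,V,S\}}$ has infinite deficit.

\paragraph{Upper bound.} For committees with $|U\setminus V|=j\geq1$, put $\xi(S)=|V\cap S|-|U\cap S|$ and $\xi^+=\max\{\xi,0\}$. Then
\begin{align*}
\Lambda_j:=\sum_{S\subseteq A}\xi^+(S)=2^{m-2j}\sum_{t>j}(t-j)\binom{2j}{t}=2^{m-2j-1}\,j\binom{2j}{j}.
\end{align*}
As $\Lambda_{j+1}/\Lambda_j=(2j+1)/(2j)$, we have $2\leq\Lambda_j\leq\Lambda_r=\Lambda$. A finite positive deficit comes from a ball that contains $U$ but not $V$, so it is an integer not exceeding $\Lambda_j-2j\leq\Lambda-2$. Hence $N\leq\Lambda$.

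\paragraph{Lower bound.} Let $\cF$ be a family without committees. The deficit of $d_{U,\cF\cup\{U\}}$ is $z(\cF)=\max_VD_{\AV}(V,U;\cF\cup\{U\})$. We build $\cF$ from the empty family in small steps. Its sets of size less than $k$ are created from largest to smallest, each by inserting $\emptyset$ and then adding one alternative at a time. Its other sets are created from smallest to largest, each by inserting $A$ and then removing one alternative at a time. No step produces a committee or a repeated set, and each step changes $z$ by at most $1$. So all integers from $0$ to $z(\cF)$ are deficits, and $N\geq z(\cF)+2$.

Let $\cF$ consist of the non-committees with $\xi(S)>0$. Then $z(\cF)\geq\Lambda_j-\sigma-j$, where $\sigma=\sum_{|S|=k}\xi^+(S)$. For $j=1$, we have $\Lambda_1=2^{m-2}$ and $\sigma=\binom{m-2}{k-1}\leq2^{m-3}$, which gives $N\geq2^{m-3}+1$.

Now let $j=r$, and pair the alternatives of $U\setminus V$ with those of $V\setminus U$. For a uniformly random committee $S$, the variable $\xi(S)$ is a sum of $r$ terms in $\{-1,0,1\}$, one for each pair. Exchanging the members of a pair negates its term and fixes the others. So the terms have mean zero and are uncorrelated, and $\E[\xi^+]=\E[|\xi|]/2\leq\sqrt r/2$. Since $r=\xi(V)\leq\sigma$, we obtain $N\geq\Lambda-2\sigma\geq\Lambda-\binom mk\sqrt r$. The standard bounds $\binom mk\leq2^m/\sqrt m$ and $\binom{2r}{r}\geq4^r/(2\sqrt r)$ give $\binom mk\sqrt r\leq4\Lambda/\sqrt m$.
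\end{proof}

\section{The Characterization for Alternative-Independent Metrics}\label{sec:ai}
The proof of Theorem~\ref{thm:av} isolates a single vote, which is generally impossible in a $U$-symmetric family. We now show that the conclusion holds nevertheless. For $(m,k)=(4,2)$, let $f_\star(x,2)=x$ and $f_\star(x,y)=0$ for $y\neq2$. This is the rule that \citet{CKKK22} prove to be robust against all alternative-independent metrics.

\begin{theorem}\label{thm:main}
Let $2\leq k\leq m-2$. For $m\geq5$, an ABCC rule $f$ satisfies $f\geai\AV$ if and only if it is a mixture of AV and MC. For $m=4$, it does so if and only if it is a mixture of AV, MC, and $f_\star$.
\end{theorem}

The ``if'' parts again follow from the remarks after Lemma~\ref{lem:balls}. For the converse, we first determine $f$ outside layer $k$ up to one extra parameter (Lemma~\ref{lem:off}), then eliminate that parameter (Lemma~\ref{lem:gamma}), and finally treat layer $k$.

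We need some notation. Let $K=k-1$ and $L=m-k-1$. Fix distinct committees $U=I\cup\{a\}$ and $V_1=I\cup\{b\}$, where $|I|=K$, and let $J=A\setminus(U\cup V_1)$, so that $|J|=L$. Let $G=\{0,\dots,K\}\times\{0,\dots,L\}$. For a {\em cell} $(p,q)\in G$ and a counting function $g$, define the {\em weight} and the {\em increment}
\begin{align*}
W(p,q)=\binom Kp\binom Lq,\qquad \Delta_g(p,q)=g(p+1,p+q+1)-g(p,p+q+1).
\end{align*}
{\em Diagonal} $s$ consists of the cells with $p+q=s$, ordered by $p$. It lists all the increments of $g(\cdot,s+1)$. Let $G^\circ$ be $G$ without diagonal $K$, which is the diagonal of layer $k$. We also view a function $\phi$ on $G$ as a function of sets $T\subseteq I\cup J$, by $\phi(T)=\phi(|T\cap I|,|T\cap J|)$.

The indicator of a $U$-symmetric family $\cC$ is a counting function $\chi$ with values $0$ and $1$. Only votes with exactly one of $a$ and $b$ distinguish $U$ from $V_1$. Pairing $T\cup\{a\}$ with $T\cup\{b\}$, we get
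\begin{align}\label{eq:margin}
D_g(U,V_1;\cC)=\sum_{(p,q)\in G}W(p,q)\,\Delta_\chi(p,q)\,\Delta_g(p,q).
\end{align}
The family $\cC$ is regular exactly when $a$ and $b$ appear equally often in it, that is, when $D_{\AV}(U,V_1;\cC)=\sum W\Delta_\chi=0$.

\begin{definition}[pattern]
A {\em pattern} is a function $\epsilon:G^\circ\to\{-1,0,1\}$ whose non-zero values alternate in sign along each diagonal. Its {\em weight} is $\sum W(p,q)\,\epsilon(p,q)$.
\end{definition}

An alternating sequence is the difference sequence of a sequence of zeros and ones. So, for every pattern $\epsilon$, there is a $U$-symmetric family $\cC_\epsilon$ without committees that has $\Delta_\chi=\epsilon$ on $G^\circ$.

For the rest of this section, let $f\geai\AV$. By complementation, we assume $1\leq K\leq L$.

\begin{lemma}\label{lem:off}
There are numbers $\alpha\geq0$ and $\gamma$ such that $\Delta_f$ equals $\alpha+\gamma$ at $(0,0)$ and $(K,L)$ and equals $\alpha$ on the rest of $G^\circ$. Unless $K=L$ is odd and at least $3$, this holds with $\gamma=0$.
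\end{lemma}

\begin{proof}
Let $\mathcal{N}$ be the vector space of the counting functions under which all committees tie on every regular $U$-symmetric family without committees. It contains $f_{\AV}$ and, by Lemma~\ref{lem:regular}b, also $f$. Let $\mathcal{E}$ be the space of the restrictions to $G^\circ$ of the functions $\Delta_g$ with $g\in\mathcal{N}$. It contains the constants.

By (\ref{eq:margin}), every $\phi\in\mathcal{E}$ satisfies $\sum W\epsilon\phi=0$ for every pattern $\epsilon$ of weight zero. Patterns with one entry $1$ and one entry $-1$ show that
\begin{align}\label{eq:equal}
\phi\text{ takes equal values at cells of equal weight.}
\end{align}
The cells $(0,0),\dots,(K-1,0),(K,L)$ lie on distinct diagonals of $G^\circ$, and $\sum_p(-1)^p\binom Kp=0$. Hence
\begin{align}\label{eq:row}
\sum_{p=0}^{K-1}(-1)^p\binom Kp\phi(p,0)+(-1)^K\phi(K,L)=0.
\end{align}

\paragraph{An operator that preserves $\mathcal{E}$.} Given $g\in\mathcal{N}$, define $g'$ by $\scf_{g'}(X,S)=\sum_Y(\scf_g(X,S)-\scf_g(Y,S))$, where $Y$ ranges over the committees with $|X\setminus Y|=1$. If all committees tie under $g$, they all have score zero under $g'$. So $g'\in\mathcal{N}$. Counting the committees $Y$ gives
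\begin{align*}
g'(x,y)=x(m-k-y+x)\left(g(x,y)-g(x-1,y)\right)+(k-x)(y-x)\left(g(x,y)-g(x+1,y)\right).
\end{align*}
Here and below, terms with arguments out of range have coefficient zero. For $y=p+q+1$, this reads
\begin{align*}
g'(p+1,y)&=(p+1)(L-q+1)\,\Delta_g(p,q)-(K-p)q\,\Delta_g(p+1,q-1),\\
g'(p,y)&=p(L-q)\,\Delta_g(p-1,q+1)-(K-p+1)(q+1)\,\Delta_g(p,q).
\end{align*}
Subtracting, we find $\Delta_{g'}=m\Delta_g+\Gamma\Delta_g$, where
\begin{align}\label{eq:gamma-op}
(\Gamma\phi)(p,q)=(K-p)q\left(\phi(p,q)-\phi(p+1,q-1)\right)+p(L-q)\left(\phi(p,q)-\phi(p-1,q+1)\right).
\end{align}
So $\Gamma$, which acts on each diagonal separately, maps $\mathcal{E}$ to itself. In terms of sets,
\begin{align}\label{eq:swaps}
(\Gamma\phi)(T)=\sum_{u\in I,\,v\in J}\left(\phi(T)-\phi(\tau_{uv}T)\right),
\end{align}
where $\tau_{uv}$ is the transposition of $u$ and $v$. Thus $\Gamma$ is self-adjoint for the inner product with weights $W$, and $\mathcal{E}$ is spanned by eigenfunctions of $\Gamma$.

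It now suffices to show that every $\phi\in\mathcal{E}$ with $\Gamma\phi=\lambda\phi$ has the form claimed for $\Delta_f$, with a real $\alpha$. The sign of $\alpha$ for $f$ then follows from $\Delta_f\geq0$. In (\ref{eq:gamma-op}), the coefficient of a neighboring cell is non-zero whenever that cell lies in $G$. This gives the following {\em propagation} property: an eigenfunction that vanishes at an end of a diagonal, or at two consecutive cells of it, vanishes on the whole diagonal.

\paragraph{Case 1: $K<L$.} We show that $\phi$ is constant. The map $(p,q)\mapsto(K-p,L-q)$ preserves weights, commutes with $\Gamma$, and sends diagonal $K$ to diagonal $L$. We extend $\phi$ to diagonal $K$ by $\phi(p,q)=\phi(K-p,L-q)$. The extension satisfies $\Gamma\phi=\lambda\phi$ and (\ref{eq:equal}) on all of $G$. In particular, $\phi(p,q)=\phi(K-p,q)$.

Suppose first that $K=2$. As $\lambda\phi(0,0)=(\Gamma\phi)(0,0)=0$, we may assume $\phi(0,0)=0$, subtracting a constant if $\lambda=0$. Then $\phi(2,L)=0$ by (\ref{eq:equal}) and $\phi(1,0)=0$ by (\ref{eq:row}). So $\phi$ vanishes on diagonals $0$ and $1$. If it vanishes on diagonal $s\leq L$, then $\phi(2,s)=\phi(0,s)=0$, and it vanishes on diagonal $s+2$ by propagation. Hence $\phi=0$.

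Now let $K\neq2$ and consider the Fourier transform $\hat\phi(R)=\sum_T(-1)^{|R\cap T|}\phi(T)$, where $R,T\subseteq I\cup J$. The transform commutes with the permutations of $I\cup J$. So $\hat\phi$ is again a function on $G$, and $\Gamma\hat\phi=\lambda\hat\phi$ by (\ref{eq:swaps}). Since $\phi(T\mathbin{\triangle}I)=\phi(T)$, we have $\hat\phi(p,q)=0$ for odd $p$.

Consider a diagonal $s$ on which $\hat\phi$ is not identically zero. By propagation, both its ends have even $p$, and $\hat\phi$ is non-zero at each of its cells with even $p$. At such a cell, the neighboring values are zero, so
\begin{align}\label{eq:quadratic}
\lambda=(K-p)(s-p)+p(L-s+p).
\end{align}
This quadratic equation in $p$ has at most two roots. So the diagonal has one or three cells. As $K\neq2$, three cells are possible only if $K\geq3$ and $s\in\{2,K+L-2\}$. At the two ends of such a diagonal, (\ref{eq:quadratic}) gives $\lambda=2K$ and $\lambda=2L$, a contradiction. Hence $\hat\phi$ is supported on $(0,0)$ and $(K,L)$, which means that $\phi(p,q)=c+c'(-1)^{p+q}$. Since $\phi(K,L)=\phi(K,0)$, equation (\ref{eq:row}) becomes $2^Kc'=0$.

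\paragraph{Case 2: $K=L$.} If $K=1$, then $G^\circ$ consists of two cells of weight $1$, and $\phi$ is constant. Let $K\geq2$. By (\ref{eq:equal}), $\phi$ is constant on diagonal $1$, so $\lambda\phi(1,0)=0$. Subtracting a constant if $\lambda=0$, we may assume that $\phi$ vanishes on diagonal $1$.

Let $Z$ be the set of $s\in\{1,\dots,K-1\}$ such that $\phi$ vanishes on diagonal $s$. We claim that $Z=\{1,\dots,K-1\}$. By propagation, $s\in Z$ if and only if $\phi(s,0)=0$. So $Z$ is closed under $s\mapsto K-s$, and $K-1\in Z$. For odd $s=2p+1\leq K-1$, the consecutive cells $(p,p+1)$ and $(p+1,p)$ have the same weight as the cell $(K-p-1,p)$ of diagonal $K-1$. Hence $Z$ contains all odd $s$. For odd $K$, closure under $s\mapsto K-s$ proves the claim, and for $K=2$ there is nothing more to prove.

Let $K\geq4$ be even. Since $2\binom K2+K=K^2$, the pattern with value $1$ at $(0,2)$, $(2,0)$, and $(1,0)$ and value $-1$ at $(1,1)$ has weight zero. Using $\phi(0,2)=\phi(2,0)$, we get
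\begin{align*}
(K-1)\,\phi(2,0)=K\,\phi(1,1).
\end{align*}
If $\lambda=0$, then (\ref{eq:gamma-op}) at $(2,0)$ gives $\phi(2,0)=\phi(1,1)$. If $\lambda\neq0$, then $\phi$ is orthogonal to the indicator of diagonal $2$, which gives $(K-1)\phi(2,0)=-K\phi(1,1)$. In both cases $2\in Z$, and so $K-2\in Z$.

Suppose that some even $s=2p$ with $2\leq s\leq K-2$ is not in $Z$. The two neighbors of $(p,p)$ have the same weight as the cell $(K-p-1,p-1)$ of diagonal $K-2$, so $\phi$ vanishes at both. By propagation, $\phi(p,p)\neq0$, and hence $\lambda=2p(K-p)$. This expression is positive and strictly increasing for $0<p<K/2$. So $s$ is the only element missing from $Z$, and $\lambda\neq0$ forces $\phi(0,0)=\phi(K,K)=0$. But then (\ref{eq:row}) reduces to $\phi(s,0)=0$, a contradiction. This proves the claim.

As $\phi(p,q)=\phi(K-p,K-q)$, the function $\phi$ vanishes on $G^\circ$ except possibly at $(0,0)$ and $(K,K)$, where its values are equal. For even $K$, these values are zero by (\ref{eq:row}).
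\end{proof}

The parameter $\gamma$ cannot always be removed using patterns alone. If $K=L$ is an odd prime, then $K$ divides all weights in $G^\circ$ except those of $(0,0)$ and $(K,K)$. In that case, every pattern of weight zero has $\epsilon(0,0)+\epsilon(K,K)=0$. We therefore bring in layer $k$.

Let $g=f-\alpha f_{\AV}$. For $0\leq i\leq k$, let $\cO_i$ be the family of the committees $S$ with $|U\setminus S|=i$, and let $h_i=g(k-i,k)$. For $0\leq i\leq K$, put
\begin{align*}
\delta_i=h_i-h_{i+1}=\Delta_g(K-i,i),\qquad W_i=W(K-i,i)=W(i,i),
\end{align*}
and let $\delta_k=W_k=0$. In addition to $V_1$, fix committees $V_j\in\cO_j$ for $2\leq j\leq k$. Define
\begin{align}\label{eq:c}
c_j(i)=D_g(U,V_j;\cO_i)=\sum_{S\in\cO_i}\left(h_i-h_{|V_j\setminus S|}\right).
\end{align}
For $i\geq1$, equation (\ref{eq:margin}) gives $c_1(i)=W_i\delta_i-W_{i-1}\delta_{i-1}$ and $D_{\AV}(U,V_1;\cO_i)=W_i-W_{i-1}$.

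Let $P\subseteq\{1,\dots,k\}$ and let $\epsilon$ be a pattern of weight $\sum_{i\in P}(W_{i-1}-W_i)$. The family $\cC_\epsilon\cup\bigcup_{i\in P}\cO_i$ is then regular, so $f$ and $g$ have the same margins on it. By Lemma~\ref{lem:off}, the only sets of $\cC_\epsilon$ that contribute to a $g$-margin are those in layers $1$ and $m-1$. These layers contribute $j\gamma\epsilon(0,0)$ and $j\gamma\epsilon(K,L)$ to the margin of $U$ over $V_j$. Lemma~\ref{lem:regular}a therefore gives
\begin{align}\label{eq:key}
\sum_{i\in P}c_j(i)+j\gamma\left(\epsilon(0,0)+\epsilon(K,L)\right)\leq0\qquad\text{for }j=1,\dots,k.
\end{align}

\begin{lemma}\label{lem:gamma}
We have $\gamma=0$ also when $K=L$ is odd and at least $3$.
\end{lemma}

\begin{proof}
Here $m=2k$ and $k\geq4$ is even. The cells $(i,i)$ lie on distinct diagonals of $G^\circ$. Apply (\ref{eq:key}) to $P=\{i\}$ and the pattern with value $1$ at $(i-1,i-1)$ and, if $i<k$, value $-1$ at $(i,i)$. We obtain
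\begin{align}\label{eq:single}
c_j(i)+j\gamma e_i\leq0\qquad\text{for }1\leq i,j\leq k,
\end{align}
where $e_1=e_k=1$, $e_{k-1}=-1$, and $e_i=0$ otherwise. For $1\leq t\leq k-2$, summing over $i>t$ with $j=1$ gives $-W_t\delta_t\leq0$. So $h_1\geq\dots\geq h_{k-1}$. As $V_k=A\setminus U$, we have $c_k(1)=k^2(h_1-h_{k-1})=-c_k(k-1)$. Inequalities (\ref{eq:single}) with $j=k$ and $i\in\{1,k-1\}$ now yield
\begin{align}\label{eq:gamma-value}
\gamma=-k(h_1-h_{k-1})\leq0.
\end{align}
It remains to show that $\gamma\geq0$.

Let $k\geq6$. For $S\in\cO_2$, the size $|V_{k-1}\setminus S|$ lies in $\{k-3,k-2,k-1\}$, and the value $k-1$ occurs. So all terms of $c_{k-1}(2)$ in (\ref{eq:c}) are non-negative. Since $c_{k-1}(2)\leq0$ by (\ref{eq:single}), we get $h_2=\dots=h_{k-1}$. For $S\in\cO_1$, the size $|V_3\setminus S|$ lies in $\{2,3,4\}$. Hence $c_3(1)=k^2(h_1-h_{k-1})=-k\gamma$, and (\ref{eq:single}) gives $(3-k)\gamma\leq0$.

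Let $k=4$, so that $W_2=9$ and $W_3=1$. Inequality (\ref{eq:single}) with $i=3$ and $j=1$ reads $\delta_3\leq9\delta_2+\gamma$. By (\ref{eq:gamma-value}), $\delta_2\leq h_1-h_3=-\gamma/4$, so $\delta_3\leq-5\gamma/4$. The pattern with value $1$ at $(1,0)$ and value $-1$ at $(0,0)$ and $(3,3)$ has weight $1=W_3-W_4$. With this pattern, $P=\{4\}$, and $j=1$, inequality (\ref{eq:key}) reads $-\delta_3-2\gamma\leq0$. Thus $-2\gamma\leq-5\gamma/4$, and $\gamma\geq0$.
\end{proof}

We can now complete the proof of our main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:off} and~\ref{lem:gamma}, $\gamma=0$ and $g(\cdot,y)$ is constant for every $y\neq k$.

For $0\leq i\leq K$, we define a pattern $\epsilon_i$ of weight $W_i$. If $2i\neq K$, its only non-zero value is $\epsilon_i(i,i)=1$. If $2i=K$, its non-zero values are $\epsilon_i(p,i)=(-1)^{p-i+1}$ for $p\neq i$. These cells lie on distinct diagonals of $G^\circ$, and the weight is $W(i,i)$ because $\sum_p(-1)^pW(p,i)=0$. Inequality (\ref{eq:key}) with $\epsilon_i$, $P=\{i+1,\dots,k\}$, and $j=1$ gives $-W_i\delta_i\leq0$. Hence
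\begin{align*}
h_0\geq h_1\geq\dots\geq h_k.
\end{align*}
Next, $\epsilon_0-\epsilon_1$ is a pattern of weight $W_0-W_1$, since $\epsilon_1$ vanishes on diagonal $0$. So (\ref{eq:key}) with $P=\{1\}$ gives $c_j(1)\leq0$ for all $j$.

Let $m\geq5$. Take the committees $S$ and $V$ of Lemma~\ref{lem:far}, and choose $V_j=V$ for $j=|U\setminus V|\geq2$. As $V_j\notin\cO_1$, all terms of $c_j(1)$ in (\ref{eq:c}) are non-negative, so they are all zero. The term of $S$ is $h_1-h_k$. Thus $h_1=\dots=h_k$ and $f\equiv\alpha f_{\AV}+\delta_0f_{\MC}$.

Let $m=4$. Then $c_1(1)=\delta_1-\delta_0\leq0$, and $f\equiv\alpha f_{\AV}+(\delta_0-\delta_1)f_{\MC}+\delta_1f_\star$.

In both cases, the coefficients are non-negative. They are not all zero, since $f$ is robust against the metric without close pairs.
\end{proof}

\section{The Rules above Other ABCC Rules}\label{sec:other}
We return to general metrics. The next theorem shows that, with sufficiently many alternatives, Theorem~\ref{thm:av} extends to every Thiele rule with positive rational weights. By scaling, we may take the weights to be integers.

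\begin{theorem}\label{thm:thiele}
Let $g$ be a Thiele rule with weights in $\{1,\dots,H\}$, and let $m\geq k+5+\log_2(kH^3)$. An ABCC rule $f$ satisfies $f\succeq g$ if and only if it is a mixture of $g$ and MC.
\end{theorem}

\begin{proof}
Only necessity needs proof, so let $f\succeq g$. We first claim that if a committee $U$ belongs to a family $\cB$ and wins it under $g$, then it wins $\cB$ under $f$. Add to the close pairs of $d_{U,\cB}$ all pairs $\{X,S\}$ in which $X\neq U$ is a committee and $S\supsetneq X$. The ball of radius $1$ around $U$ is still $\cB$. The ball of radius $1$ around a committee $X\neq U$ consists of the supersets of $X$ and possibly $U$. On these supersets, $X$ has a $g$-margin of at least $2^{m-k-1}\geq kH$ over any other committee, and the vote $U$ reduces this margin by at most $kH$. By Lemma~\ref{lem:balls}, $g$ is robust against this metric. So is $f$, and the claim follows.

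We use the notation $U=I\cup\{a\}$, $V=I\cup\{b\}$, $J$, and $\Delta_f(T)$ of Section~\ref{sec:ai}. Put $Q=4kH^2$, so that $2^{|J|-1}\geq2QH$. Let $\mathcal{P}$ consist of all supersets of $U\cup V$ and of the sets $I\cup R$ for some $Q$ distinct sets $R\subseteq J$. The committees $U$ and $V$ tie on $\mathcal{P}$ under every counting function. Under $g$, they beat every other committee $X$ by at least $Q$. Indeed, if $X\subseteq U\cup V$, then $X$ ties with them on the supersets and loses at least $1$ on each set $I\cup R$. If $X$ contains some $c\in J$, it gains nothing on the supersets and loses at least $1$ on each of the $2^{|J|-1}$ supersets that omit $c$, while it gains at most $H$ on each set $I\cup R$.

Call a family $\mathcal{T}$ a {\em test} if it has at most $4H$ sets, each containing exactly one of $a$ and $b$. Adding a test to $\mathcal{P}$ changes each $g$-margin by at most $Q$. By the claim, every test that contains $U$ and has $D_g(U,V;\mathcal{T})\geq0$ also has $D_f(U,V;\mathcal{T})\geq0$. The same holds with $U$ and $V$ exchanged. In particular, if a test contains both $U$ and $V$ and they tie on it under $g$, they tie on it under $f$.

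Below, $T$ and $T'$ denote subsets of $I\cup J$ other than $I$. If $|T\cap I|=|T'\cap I|=p$, the test $\{U,V,T\cup\{a\},T'\cup\{b\}\}$ shows that $\Delta_f(T)=\Delta_f(T')$. Call this value $u_p$. Next, form a test from $U$, $V$, any $w_1$ sets $T\cup\{a\}$ with $|T\cap I|=p$, and any $w_{p+1}$ sets $T'\cup\{b\}$ with $T'\cap I=\emptyset$. There are enough such sets, since $2^{|J|}-1\geq H$. This test shows that $w_1u_p=w_{p+1}u_0$. So, with $\alpha=u_0/w_1\geq0$, we have $\Delta_f=\alpha\Delta_g$ at all cells except possibly $(K,0)$. Finally, for $c\in J$, the test $\{U,V\cup\{c\}\}$ gives $\Delta_f(K,0)\geq u_K=\alpha w_k$. Hence $f\equiv\alpha g+\beta f_{\MC}$ with $\beta\geq0$. As before, $\alpha$ and $\beta$ are not both zero.
\end{proof}

Comparing increments at the cells $(p,1)$, we obtain another strengthening of the uniqueness theorem.

\begin{corollary}
Let $g$ and $g'$ satisfy the assumptions of Theorem~\ref{thm:thiele} and have non-proportional weight vectors. Then MC is the only ABCC rule $f$ with $f\succeq g$ and $f\succeq g'$.
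\end{corollary}

When one of the two rules is AV, a direct argument needs fewer alternatives and also covers CC and SAV.

\begin{theorem}\label{thm:join}
Let $2\leq k\leq m-3$ and let $g$ be PAV, SAV, or CC. Then MC is the only ABCC rule $f$ with $f\succeq\AV$ and $f\succeq g$. In particular, AV and $g$ are incomparable.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:av} and~\ref{thm:chain}, it suffices to find a metric of infinite deficit against which $g$ is robust. Fix a committee $U$, an alternative $a\in U$, and distinct alternatives $b,c\notin U$. Let each committee be close to all other committees and to its own singleton subsets. In addition, let $U$ be close to $A\setminus\{a\}$ and $A\setminus\{a,c\}$, which are not committees.

On layer $k$ together with the singleton subsets of a committee $X$, the $g$-margin of $X$ over any other committee is at least $1$. The two additional sets reduce a margin of $U$ by at most $2/k\leq1$ for PAV, by at most $1/(m-1)+1/(m-2)<1$ for SAV, and not at all for CC. So all margins on balls of radius $1$ are non-negative, and they are positive for SAV and CC. For PAV, the balls of radius $0$ give positive margins. By Lemma~\ref{lem:balls}, $g$ is robust.

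The committee $V=(U\setminus\{a\})\cup\{b\}$ lies in the ball of radius $1$ around $U$, and its AV margin over $U$ on this ball is $2-1>0$. So the deficit is infinite.
\end{proof}

\section{Discussion and open problems}\label{sec:open}
Among ABCC rules, the only way to gain robustness over AV without losing any is to give extra weight to votes that coincide with the committee. The robustness order as a whole is far from linear: by Theorem~\ref{thm:join}, even CC withstands noise that defeats AV.

Theorem~\ref{thm:main} does not cover $k=1$ and the complementary case $k=m-1$. Its conclusion can fail there.

\begin{example}
Let $k=1$ and let $L=m-2$ be an odd prime. Let $f$ be AV with the votes of sizes $1$ and $m-1$ counted twice. This is not a mixture of AV and MC, since $\Delta_f(0,L)\neq\Delta_f(0,1)$. Consider a ball around $U$ of an alternative-independent majority-concentric metric. It is $U$-symmetric and contains $U$. Since $L$ divides $\binom Lq$ for $0<q<L$, equation (\ref{eq:margin}) shows that the margins of $U$ under AV and $f$ are $e+Lz$ and $2e+Lz$, where $z$ is an integer and $e=\Delta_\chi(0,0)+\Delta_\chi(0,L)\in\{-1,0,1,2\}$. From $e+Lz\geq0$, we get either $z\geq1$, or $z=0$ and $e\geq0$. In both cases $2e+Lz\geq0$. Hence $f\geai\AV$ by Lemma~\ref{lem:balls}.
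\qed\end{example}

For $k=1$, the answer thus depends on the signed sums of one row of Pascal's triangle, and we leave its explicit description open. We also do not know whether Theorem~\ref{thm:thiele} holds for alternative-independent metrics. Finally, our results concern only the limit of many votes. It would be interesting to determine how the number of votes that $f_\beta$ needs under concrete noise models changes along the chain from AV to MC.

\end{document}
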